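\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\one}{\mathbf 1}

\title[Repackaging Leontief Bundles]{Envy-Free Allocation under Lexicographic Preferences when Leontief Bundles Can Be Repackaged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study divisible goods and agents with strict lexicographic preferences over finitely many Leontief bundles. If an agent may take a neighbor's bundles apart and repackage the goods, the Synchronized Greedy mechanism of Schulman and Vazirani is no longer envy-free. We show that an envy-free, Pareto efficient allocation nevertheless always exists. Finding one exactly is PPAD-complete, even if each agent ranks only two bundles above an abundant good. With only one such bundle, or with a fixed number of goods, it takes polynomial time.
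\end{abstract}

\maketitle

\section{Introduction}

Pricing is the classical route to allocations that are both efficient and envy-free~\cite{Varian,HZ}, and it can be computationally expensive. Schulman and Vazirani~\cite{SV} showed that lexicographic preferences allow a much cheaper route. In their \emph{Synchronized Greedy (SG) mechanism} all agents consume simultaneously, each taking her favorite among the options that are still in stock. The options may be \emph{Leontief bundles}, that is, mixtures of goods in fixed proportions. Even then SG is fast, Pareto efficient and envy-free.

The last guarantee compares the \emph{bundles} that two agents receive. But a bundle is only a recipe, and what an agent takes home is goods. A user of a computing cluster cares about the processors and memory her neighbor holds, and about which of her own jobs she could run on them, whatever job they were issued for. This is how envy is measured for ordinary Leontief utilities~\cite{DRF}. The model of~\cite{SV} has the means to express it, since it values a vector of goods by the best bundles that can be assembled from it. We ask: \emph{if agents value each other's goods in this way, is there still an allocation that is envy-free and Pareto efficient, and can it still be found quickly?}

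SG does not supply one (Example~\ref{ex:sg}). Nor does existence follow from the standard equilibrium theorems, which need continuous preferences. Approximating the preferences by steep utility functions does not settle the matter either: a tiny advantage in a first choice excuses any disadvantage in a second, and the advantage may vanish in the limit.

Our answer to the first question is yes. We replace prices by \emph{closing times}, one for each good, and show that market-clearing closing times exist and yield the desired allocation. Our answer to the second is no, unless all of PPAD can be solved in polynomial time. The obstacle applies to every method of finding such an allocation, and not only to ours.

\subsection*{Parameters of the problem}
We use the model of~\cite{SV}. There are $m$ goods with supplies $q_j>0$ and $n$ agents with demands $r_i>0$, where $\sum_j q_j\ge\sum_i r_i$. There are $M$ bundles $\lambda^1,\ldots,\lambda^M\in\Rp^m$, each with coordinates summing to $1$. They include the $m$ \emph{singleton} bundles, which we identify with the goods. A bundle \emph{contains} the goods on which it is positive. The case $M=m$ is called \emph{non-Leontief}. In computational statements all data are rational.

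An \emph{allocation} $l$ gives each agent $i$ a \emph{share} $l_i\in\Rp^M$ with $\sum_k l_{ik}=r_i$. Her \emph{goods} are $a_i=\sum_k l_{ik}\lambda^k$, and we require $\sum_i a_i\le q$. A good is \emph{exhausted} if its whole supply is allocated. For a vector $z$ and a set $S$ of coordinates, $z(S)=\sum_{j\in S}z_j$.

\subsection*{Preferences and repackaging}
Agent $i$ has a strict ranking $\pi_i$ of the bundles, her \emph{list}. She prefers $x\in\Rp^M$ to $x'$, written $x>_i x'$, if $x$ is the larger at the first position of her list where they differ. An allocation $l$ is \emph{Pareto efficient} if no allocation $l'\ne l$ has $l'_i\ge_i l_i$ for all $i$.

We say that $x\in\Rp^M$ can be \emph{assembled} from $b\in\Rp^m$ if $\sum_k x_k\lambda^k\le b$. Let $L_i(b)$ be agent $i$'s favorite such $x$. She finds it by making as much as possible of her first bundle, then of her second, and so on.

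\subsection*{The two notions of envy}
We call an allocation \emph{envy-free} if
\begin{equation}\label{eq:ef}
 l_i\ \ge_i\ L_i\Big(\frac{r_i}{r_{i'}}\,a_{i'}\Big)\qquad\text{for all agents } i,i'.
\end{equation}
The envy-freeness theorem of~\cite{SV} compares $l_i$ with $(r_i/r_{i'})\,l_{i'}$ instead, so it treats bundles as sealed. The two comparisons agree in the non-Leontief case, but not in general.

\begin{example}\label{ex:sg}
Take two agents with $r_1=r_2=1$, supplies $q_A=3/4$ and $q_B=5/4$, and the bundle $\nu=\frac12A+\frac12B$. The lists are $(\nu,A,B)$ and $(A,B,\nu)$. In SG, from time $0$ to time $1$, agent $i$ receives at rate $r_i$ her favorite bundle containing no exhausted good. Here $A$ runs out at time $1/2$, and both agents finish on $B$. Agent 1 gets half a unit of $\nu$. Agent 2 gets half a unit each of $A$ and $B$, which is a \emph{full} unit of $\nu$. Even an equal split of the supplies would have given agent 1 three quarters of a unit.
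\end{example}

\subsection{Our results}

\subsubsection*{Existence}
\begin{itemize}
\item Every instance has an envy-free, Pareto efficient allocation, namely that of a closing-time equilibrium (Theorems~\ref{thm:exist}, \ref{thm:po} and~\ref{thm:ef}). In it no agent envies even the pooled goods of a group, scaled to her demand, or her proportional part of the supply.
\item In the non-Leontief case this allocation is the SG allocation (Proposition~\ref{prop:sg}).
\end{itemize}

\subsubsection*{Time efficiency}
\begin{itemize}
\item Finding an envy-free, Pareto efficient allocation is in PPAD (Theorem~\ref{thm:in}) and is PPAD-hard (Theorem~\ref{thm:hard}). Hardness holds with unit demands, supplies at least $1$, and an abundant good in third place on every list. It concerns exact envy-freeness and efficiency, and uses bundles that contain many goods.
\item The problem takes polynomial time if one abundant good is in first or second place on every list, or if $m$ is fixed (Propositions~\ref{prop:one} and~\ref{prop:fixed}). Thus a single fallback bundle separates the easy case from the hard one.
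\end{itemize}

The existence theorem and the hardness theorem are the main results. Two short arguments mark their limits. Lexicographic preference in~\eqref{eq:ef} cannot be replaced by stochastic dominance (Example~\ref{ex:sd}). Strategy-proofness cannot in general be added, however large the supplies are (Proposition~\ref{prop:sp}).

\subsection{Literature}

SG generalizes the probabilistic serial rule studied by Bogomolnaia and Moulin~\cite{BM}. Describing that rule through the times at which goods run out is standard; see Hashimoto et al.~\cite{HHKKU}. For indivisible goods, Nguyen, Peivandi and Vohra~\cite{NPV} give a bundled version of the rule, and Nguyen, Teytelboym and Vardi~\cite{NTV} give a related equilibrium with random incomes. In both, envy is a comparison of lotteries over bundles. Goods are not recombined across different outcomes of a lottery, so this corresponds to sealed bundles.

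General existence theorems for efficient and envy-free allocations include those of Varian~\cite{Varian}, Hylland and Zeckhauser~\cite{HZ}, Cole and Tao~\cite{CT} and, recently, Echenique, Erlanson and Vakarova~\cite{EEV} and Becker, Brandt and Rammohan~\cite{BBR}. All of them concern continuous preferences. Clearing a market by quantity constraints goes back to Dr\`eze~\cite{Dreze}. Separate quotas on the goods need not give efficiency, and our proof of efficiency depends on the constraints being nested. When each agent wants a single Leontief bundle, Dominant Resource Fairness~\cite{DRF,PPS} is efficient and envy-free. Proposition~\ref{prop:one} is an adaptation of it.

The closest hardness result is that of Tr\"obst and Vazirani~\cite{TV}: finding an envy-free, Pareto optimal lottery in a one-sided matching market with cardinal utilities is PPAD-hard. Membership in PPAD for that problem is due to Caragiannis, Hansen and Rathi~\cite{CHR}. The reduction in~\cite{TV} interpolates between utility functions, a tool that is unavailable here, since our agents accept no trade-off between bundles. We do borrow its device of adding a few auxiliary agents to many copies of the main ones. Codenotti et al.~\cite{CSVY} encode bimatrix games in the price equilibria of Leontief exchange economies. We use a similar complementarity condition, but must obtain it from envy-freeness and efficiency alone.

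Finally, Saban and Sethuraman~\cite{SS} showed that small supplies can make efficiency, envy-freeness and strategy-proofness incompatible already in the non-Leontief case; see also Aziz and Kasajima~\cite{AK}. Proposition~\ref{prop:sp} transfers this phenomenon to large supplies.

\section{The Closing-Time Equilibrium}

In SG an agent collects the ingredients of a bundle simultaneously. An agent who knew which ingredient would run out first would collect that one first. We build this foresight into the definition.

Announce a closing time $T_j\in[0,1]$ for each good $j$. An agent of unit demand collects goods at rate $1$, in any order, but may collect good $j$ only until time $T_j$. The vectors she can collect form the polytope
\[
 B(T)=\Big\{z\in\Rp^m:\ z(S)\le\max_{j\in S}T_j\ \text{ for every nonempty set $S$ of goods}\Big\}.
\]
Call the numbers $T_1,\ldots,T_m$ \emph{levels}, and for a level $t$ put $S_t=\{j:T_j\le t\}$. Every $S$ lies in the set $S_t$ with $t=\max_{j\in S}T_j$. Hence $B(T)$ is already defined by the nested constraints $z(S_t)\le t$. A level $t$ is \emph{tight} for $z$ if $z(S_t)=t$.

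Let $d_i(T)$ be agent $i$'s favorite $x\in\Rp^M$ subject to $\sum_kx_k\lambda^k\in B(T)$, and let $z_i(T)$ be the corresponding vector of goods. Since $B(T)$ is downward closed in $\Rp^m$, she finds it greedily. Start with $z^0=0$. For $k=1,\ldots,M$, let $\lambda$ be the bundle in position $k$ of her list, and set
\begin{equation}\label{eq:greedy}
 \delta_k=\min_{S:\ \lambda(S)>0}\frac{\max_{j\in S}T_j-z^{k-1}(S)}{\lambda(S)},\qquad z^k=z^{k-1}+\delta_k\lambda .
\end{equation}
She takes $\delta_k$ units of that bundle, and $z_i(T)=z^M$.

Enlarging $S$ to the set $S_t$ with the same maximum cannot increase the ratio in~\eqref{eq:greedy}. So the minimum is attained at some $S_t$, and that level is tight for $z^k$. Let $t_{ik}$ be the largest level that is tight for $z^k$.

\begin{lemma}\label{lem:greedy}
For every $T$, every agent $i$ and every position $k$:
\begin{enumerate}
\item[(a)] The bundle in position $k$ contains a good $j$ with $T_j\le t_{ik}$.
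\item[(b)] If $k'>k$ and $\delta_{k'}>0$, the bundle in position $k'$ contains no good $j$ with $T_j\le t_{ik}$.
\item[(c)] $\delta_1+\cdots+\delta_k\ge t_{ik}$, and $\delta_1+\cdots+\delta_M=\max_jT_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $S_t$ attaining the minimum meets the bundle and has $t\le t_{ik}$, which gives (a). Nothing can be added to a tight constraint, which gives (b). The sum $\delta_1+\cdots+\delta_k$ is the total mass of $z^k$, so it lies between $t_{ik}$ and $\max_jT_j$. Applying (a) to the singleton bundle of a good that closes last shows that the upper bound is reached.
\end{proof}

The aggregate demand is $D(T)=\sum_i r_iz_i(T)$. We call $T$ a \emph{closing-time equilibrium} if, for every good $j$,
\[
 D_j(T)\le q_j,\qquad\text{with equality if } T_j<1 .
\]
So a good closes early only if it is sold out. The \emph{equilibrium allocation} is $l_i=r_id_i(T)$.

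\begin{theorem}\label{thm:exist}
Every instance has a closing-time equilibrium. Every equilibrium has $\max_jT_j=1$, and its shares $l_i$ form an allocation.
\end{theorem}
\begin{proof}
By~\eqref{eq:greedy} and induction on $k$, the demands are continuous in $T$, although the preferences are not continuous. Define $F:[0,1]^m\to[0,1]^m$ by
\begin{equation}\label{eq:F}
 F_j(T)=\min\{1,\max\{0,\ T_j+q_j-D_j(T)\}\},
\end{equation}
and let $T$ be a fixed point, which exists by Brouwer's theorem. If $T_j=0$ then $D_j(T)=0$ and $F_j(T)>0$, which is impossible. If $0<T_j<1$ then $D_j(T)=q_j$. If $T_j=1$ then $D_j(T)\le q_j$. So $T$ is an equilibrium.

If an equilibrium had $\max_jT_j<1$, Lemma~\ref{lem:greedy}(c) would give $\sum_jq_j=\sum_jD_j(T)<\sum_ir_i$, contrary to assumption. So $\max_jT_j=1$, and by the same lemma the share $l_i$ sums to $r_i$.
\end{proof}

In Example~\ref{ex:sg}, $(T_A,T_B)=(3/8,1)$ is an equilibrium. Agent 1 receives $3/4$ of a unit of $\nu$.

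\section{Properties of the Closing-Time Equilibrium}

In the first three subsections $T$ is any equilibrium and $l$ is its allocation.

\subsection{Pareto Efficiency}
The proof adapts the earliest-time argument used for SG in~\cite{SV}. Tight levels take the place of exhaustion times.

\begin{theorem}\label{thm:po}
The equilibrium allocation is Pareto efficient.
\end{theorem}
\begin{proof}
Suppose that $l'\ne l$ is an allocation with $l'_i\ge_il_i$ for all $i$. For each agent $i$ whose share changes, let $k_i$ be the first position of her list at which it changes. There $l'_i$ is larger than $l_i$. Among these agents choose $i$ to minimize $t=t_{ik_i}$. By Lemma~\ref{lem:greedy}(a), her bundle in position $k_i$ contains a good $j$ with $T_j\le t$.

Let $i'$ be any agent whose share changes. Since $T_j\le t_{i'k_{i'}}$, Lemma~\ref{lem:greedy}(b) shows that in $l$ she receives $j$ only through positions up to $k_{i'}$. In each of those positions $l'$ gives her at least as much as $l$ does. Thus every agent holds at least as much of $j$ in $l'$ as in $l$, and agent $i$ holds strictly more.

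It follows that $j$ is not exhausted in $l$. Hence $T_j=1$ and $t=1$. By Lemma~\ref{lem:greedy}(c), the first $k_i$ positions of $l_i$ already sum to $r_i$. Those of $l'_i$ then sum to more than $r_i$, a contradiction.
\end{proof}

\subsection{Envy-Freeness}

\begin{theorem}\label{thm:ef}
The equilibrium allocation is envy-free. More generally, $l_i\ge_iL_i(r_iz)$ for every agent $i$ in each of the following cases:
\begin{enumerate}
\item[(a)] $z=\sum_{i'\in G}a_{i'}\big/\sum_{i'\in G}r_{i'}$ for a nonempty set $G$ of agents;
\item[(b)] $z\in\Rp^m$ has total mass $1$ and $z\le q\big/\sum_{i'}r_{i'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to show that $z\in B(T)$, because anything assembled from $z$ was then available when $d_i(T)$ was chosen. In case (a), $z$ is a convex combination of the points $z_{i'}(T)\in B(T)$. Taking $|G|=1$ gives~\eqref{eq:ef}. In case (b), the constraint at level $1$ holds by assumption. At a level $t<1$ all goods of $S_t$ are exhausted, so
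\[
 z(S_t)\le\frac{q(S_t)}{\sum_{i'}r_{i'}}=\frac{\sum_{i'}r_{i'}\,z_{i'}(T)(S_t)}{\sum_{i'}r_{i'}}\le t.\qedhere
\]
\end{proof}

\subsection{The Non-Leontief Case}

\begin{prop}\label{prop:sg}
If $M=m$, the equilibrium allocation is the SG allocation.
\end{prop}
\begin{proof}
By induction along a list, \eqref{eq:greedy} assigns to good $j$ the amount $\max\{0,T_j-t\}$, where $t$ is the latest closing time among the goods ranked above $j$ (or $0$ if there are none). So $l$ results from giving each agent $i$, at each time $t<1$ and at rate $r_i$, her favorite good among those with $T_j>t$.

In this process a good with $T_j\le t<1$ has run out by time $t$, by the equilibrium condition. A good with $T_j>t$ has not. Otherwise the agents who were receiving it when it ran out would continue to do so, and the supply would be exceeded. Hence the process is SG.
\end{proof}

\subsection{Failure of Envy-Freeness for Stochastic Dominance}
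With sealed bundles, SG satisfies a stronger, stochastic dominance form of envy-freeness~\cite{SV}: for every $k$, an agent has at least as much of her top $k$ bundles, relative to demand, as anyone else. With repackaging, this form is incompatible with efficiency.

\begin{example}\label{ex:sd}
Let $r_1=r_2=1$, $q_A=1/4$ and $q_B=q_C=3$. Agent 1's list begins with $\nu=\frac12A+\frac12B$, then $\nu'=\frac14A+\frac34C$, then $C$. Agent 2's list begins $A,C$. In an efficient allocation nobody holds a bundle she ranks below $C$, agent 1 holds no $\nu'$ (she could convert it to $\nu$ and $C$), and $A$ is exhausted.

Let $\alpha_1$ and $\alpha_2$ be the agents' holdings of $A$. Agent 2's first choice requires $\alpha_2\ge\alpha_1$. Agent 1 has $2\alpha_1$ units of her top two bundles. But $L_1(a_2)$ has no $\nu$ and $4\alpha_2>2\alpha_1$ units of $\nu'$.
\end{example}

\subsection{Failure of Strategy-Proofness}
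If the closing times are held fixed, no agent gains by misreporting, even if she repackages afterwards. But an agent can influence them, and no other mechanism avoids the difficulty. A mechanism is \emph{strategy-proof} if no agent can ever obtain a share she prefers by submitting a false list.

\begin{prop}\label{prop:sp}
For every $c$ there is a market with unit demands, five goods each of supply at least $c$, and one non-singleton bundle, in which no mechanism is Pareto efficient, envy-free and strategy-proof.
\end{prop}
\begin{proof}
Take $n\ge\max\{3,8c\}$ agents. The supplies are $q_A=q_B=q_C=n/8+1/3$, $q_D=n/8$ and $q_Z=n$. Every list begins with $\nu=\frac14(A+B+C+D)$. Agents $3,\ldots,n$ rank $Z$ second. Agents 1 and 2 rank $A,B,C$ in some order, then $Z$, then $D$.

By envy-freeness all agents get the same amount of $\nu$, and by efficiency that amount is $1/2$. Efficiency also gives agents $3,\ldots,n$ half a unit of $Z$ each, and gives what remains of $A,B,C$ to agents 1 and 2. Rescale so that one unit of each of these goods remains. Each of the two agents then receives $3/2$ units, as in the three-good example of~\cite{SV}.

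At the lists $(BAC,BCA)$, envy-freeness splits $B$ equally, and efficiency gives all of $A$ to agent 1. At $(ABC,BCA)$, agent 1 must do at least as well as by reporting $BAC$. So she gets all of $A$ and half of $B$, leaving half of $B$ to agent 2. At $(ABC,BAC)$, agent 2 therefore gets at most half of $B$, or she would gain by reporting $BAC$ when her list is $BCA$. The symmetric argument shows that at $(ABC,BAC)$ agent 1 gets at most half of $A$. So agent 1 holds some $B$ and agent 2 holds some $A$, and an exchange benefits both.
\end{proof}

\section{Time Efficiency}

\subsection{Membership in PPAD}
We use a theorem of Etessami and Yannakakis~\cite[Section 5]{EY} on \emph{polynomial piecewise linear} maps. Suppose that each instance specifies a continuous map $F$ of a unit cube to itself. Suppose also that an algorithm, running in time polynomial in the size of the instance, adaptively tests linear inequalities on an unknown point and then outputs a rational affine map that agrees with $F$ on all points giving the same answers. Then $F$ has a rational fixed point of polynomial size, and finding one is in PPAD.

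\begin{theorem}\label{thm:in}
Every instance with rational data has a rational envy-free, Pareto efficient allocation, and finding one is in PPAD.
\end{theorem}
\begin{proof}
Apply the cited theorem to~\eqref{eq:F}. First sort the coordinates of $T$. Then run~\eqref{eq:greedy} for each agent, storing $z^k$ as a vector of linear forms in $T$. Each minimum is found by comparing at most $m$ forms, one for each level.

Let $\Delta$ be a common denominator of the entries of the bundles. One step multiplies the common denominator of the stored forms by the integer $\Delta\lambda(S)\le\Delta$, and multiplies the bound on their coefficients by $O(m\Delta)$. So all coefficients have polynomial size. Two more comparisons for each good determine $F$. A fixed point is an equilibrium, and Theorems~\ref{thm:po} and~\ref{thm:ef} apply.
\end{proof}

\subsection{PPAD-Hardness}
Call a good $Z$ \emph{abundant} if $q_Z>\sum_ir_i$. It plays the role of an outside option: in an efficient allocation nobody holds a bundle that she ranks below $Z$.

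\begin{theorem}\label{thm:hard}
Finding an envy-free, Pareto efficient allocation is PPAD-hard. This holds even if all $r_i=1$, all $q_j\ge1$, and one abundant good is in third place on every list.
\end{theorem}

We encode a symmetric game. Each strategy $v$ has a good $h_v$ and many identical \emph{players}. The weight of $v$ is the amount $y_v$ by which these players fall short of filling up on their second bundle. The supplies are slightly too small for everyone to fill up, so the shortfalls must cover a deficit in every good.

The difficulty is to force complementarity, namely that $y_v$ is appreciably positive only if $h_v$ in particular is exhausted. Efficiency says only that \emph{some} good in the second bundle is exhausted. We therefore add a \emph{monitor} for each strategy. She holds slightly more than its players do of every good $h_u$ other than $h_v$, and she takes more $h_v$ if any is left, in which case a player with a shortfall would envy her. Since preferences are lexicographic, this works only if the amounts of the first bundles are \emph{exactly} equal. We force that by a cycle of envy constraints.

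\begin{proof}
\emph{The source problem.} Given $C\in[1,2]^{N\times N}$ and $\epsilon\in(0,1/8]$, call a probability vector $p$ an \emph{$\epsilon$-solution} if
\[
 p_v>0\quad\Longrightarrow\quad (Cp)_v\le\min_u(Cp)_u+\epsilon .
\]
Finding one is PPAD-hard for some $\epsilon=1/\mathrm{poly}(N)$. Indeed, Chen, Deng and Teng~\cite{CDT} prove PPAD-hardness of finding a well-supported Nash equilibrium, with inverse polynomial error, of a bimatrix game $(U,V)$ with payoffs in $[0,1]$. (Well-supported means that every strategy played is within that error of a best response.)

We apply the usual symmetrization. Shift the payoffs into $[1,2]$, let $Y=\left(\begin{smallmatrix}0&U\\V^\top&0\end{smallmatrix}\right)$, and let $C=2-Y/2$ entrywise. In an $\epsilon$-solution $p=(p',p'')$, every strategy played is within $2\epsilon$ of a best response under $Y$. Say $\|p'\|_1\ge1/2$. Then the best payoff is at least $1/2$, while the strategies in the first block earn at most $2\|p''\|_1$. So $\|p''\|_1\ge1/8$. After normalization, $p'$ and $p''$ form a well-supported equilibrium with error $16\epsilon$.

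\smallskip
\emph{The instance.} Let $N\ge2$, take indices modulo $N$, and let $c^v$ be column $v$ of $C$. Set
\[
 \eta=\frac1{200N},\quad R=\Big\lceil\frac{16}{\epsilon\eta}\Big\rceil,\quad n=(R+1)N,\quad K=4n,\quad \zeta=\frac1{2NR},\quad \mu=\frac{\zeta}{3KN}.
\]
The goods are $Z,A,h_1,\ldots,h_N$. \emph{Quantities of $A$ and of the $h_u$ are stated in multiples of $\mu$.} Write $\langle\alpha,w\rangle$ for the bundle with $\alpha$ of $A$ and $w_u$ of each $h_u$, padded with $Z$ to total mass $1$. Define vectors $H^v,G^v\in\Rp^N$ by
\[
 H^v_u=K+\frac{(v-u-1)\bmod N}{4N},\qquad G^v=H^{v+1}-\frac1{8N}\one .
\]
Thus $K\le H^v_u\le K+\frac14$ and $K-\frac18\le G^v_u\le K+\frac14$. For $u\ne v$ we have $H^{v+1}_u=H^v_u+\frac1{4N}$. Consequently, with $e_v$ the $v$th unit vector,
\begin{equation}\label{eq:cover}
 G^v+\tfrac12e_v\ \ge\ H^v .
\end{equation}
For each $v$ there are $R$ players $P_v$ and one monitor $W_v$, all with unit demand. Their lists begin as follows and continue arbitrarily:
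\[
 P_v:\ \ \langle1,\,2H^v-c^v\rangle,\ \ \langle0,c^v\rangle,\ \ Z;
 \qquad\qquad
 W_v:\ \ \langle1,\,2G^v\rangle,\ \ \langle0,e_v\rangle,\ \ Z .
\]
The coefficient of each $h_u$ in a first bundle lies in $[2K-2,\,2K-\frac12]$ for a player, and in $[2K-\frac14,\,2K+\frac12]$ for a monitor. Each of these bundles has mass at most $3KN\mu=\zeta$ outside $Z$. The supply of $Z$ is $n+1$, that of $A$ is $n/2$, and that of $h_u$ is
\[
 Q_u=R\sum_vH^v_u+\sum_vG^v_u-R\eta .
\]
The instance has polynomial size. We arrange for all supplies to be at least $1$ at the end.

\smallskip
\emph{First observations.} Fix any envy-free, Pareto efficient allocation. Since $Z$ is abundant, agent $i$ holds only her first three bundles, in amounts $\alpha_i,\beta_i,y_i$ summing to $1$. Two agents with the same list have the same share, since each can assemble the other's. We give identical lists to the copies of $P_v$, and write $y_v$ for their common value of $y_i$ and $y=(y_1,\ldots,y_N)$.

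Every agent's goods include at least $1-\zeta$ of $Z$. So when a total quantity of at most $1-\zeta$ is assembled from them, only $A$ and the $h_u$ need to be checked. We use this repeatedly, and all quantities assembled below are within this bound.

\begin{lemma}\label{lem:near}
Let $s_i=2\alpha_i-1$. Then $\sum_is_i=0$, and $|s_i|\le2/K$ for all $i$.
\end{lemma}
\begin{proof}
The supply of $A$ gives $\sum_i\alpha_i\le n/2$. So the first bundles together use at most
\[
 (2K-\tfrac12)\,\tfrac n2+N=nK-\tfrac n4+N
\]
of $h_u$. This is strictly less than $Q_u$, because $Q_u\ge nK-N/8-R\eta$ and $n/4>9N/8+R\eta$. If $\sum_i\alpha_i<n/2$, we could therefore slightly raise every $\alpha_i$ that is below $1$, and fill the rest of each share with $Z$. That would be a Pareto improvement. Hence $\sum_i\alpha_i=n/2$.

An agent with the smallest value $\alpha_{\min}\le1/2$ can assemble $\min\{1-\zeta,\ \alpha_{\max}\frac{2K-2}{2K+1}\}$ of her first bundle from the goods of an agent with the largest value. By envy-freeness this is at most $\alpha_{\min}$. So $\alpha_{\max}-\alpha_{\min}\le\frac{3}{2K-2}\,\alpha_{\min}\le 1/K$. The mean of the $\alpha_i$ is $1/2$, and the bound follows.
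\end{proof}

Write $s_v$ for the value of $s_i$ at $P_v$, and $s'_v,\beta'_v$ for the values of $s_i,\beta_i$ at $W_v$. A player $P_v$ has $\alpha_i=(1+s_v)/2$ and $\beta_i=(1-s_v)/2-y_v$. The holdings of $h_1,\ldots,h_N$ are therefore
\begin{equation}\label{eq:hold}
 (1+s_v)H^v-(s_v+y_v)c^v\ \text{ for }P_v,\qquad (1+s'_v)G^v+\beta'_ve_v\ \text{ for }W_v .
\end{equation}

\begin{lemma}\label{lem:clear}
For every $u$, $(Cy)_u\ge\eta-1/R$. If $h_u$ is exhausted then $(Cy)_u\le\eta+2/R$. Moreover $\|y\|_1\le2\eta$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:hold}, the unallocated amount of $h_u$ is
\[
 R\big((Cy)_u-\eta\big)-\beta'_u-E_u,\qquad\text{where}\quad E_u=R\sum_vs_v(H^v_u-c^v_u)+\sum_vs'_vG^v_u .
\]
The numbers $H^v_u-c^v_u$ and $G^v_u$ all lie within $2$ of $K$. Since $\sum_is_i=0$, we may subtract $K$ from each of them without changing $E_u$. Hence $|E_u|\le n\cdot(2/K)\cdot2=1$. As $0\le\beta'_u\le1$, the first two claims follow.

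Since $\eta>1/R$, some $y_v$ is positive. Then some $h_u$ is exhausted, or else $P_v$ could exchange a little $Z$ for her second bundle. For that $u$ we get $\|y\|_1\le(Cy)_u\le\eta+2/R\le2\eta$.
\end{proof}

\begin{lemma}\label{lem:tie}
$\alpha_i=1/2$ for every agent $i$.
\end{lemma}
\begin{proof}
The first bundles of $P_v$ and $W_v$ contain the same amount of $A$, and that of $P_v$ contains less of every $h_u$. So $P_v$ can assemble $(1+s'_v)/2$ of her first bundle from the goods of $W_v$. Envy-freeness gives $s_v\ge s'_v$.

Next let $s=s_{v+1}$. By~\eqref{eq:hold} and the last two lemmas, the amount of $h_u$ held by $P_{v+1}$ exceeds $(1+s)G^v_u$ by
\[
 \frac{1+s}{8N}-(s+y_{v+1})c^{v+1}_u\ \ge\ \frac1{16N}-\frac4K-4\eta\ =\ \frac1{16N}-\frac1n-\frac1{50N}\ >\ 0 .
\]
She also holds $(1+s)/2$ of $A$. So $W_v$ can assemble $(1+s)/2$ of her own first bundle from these goods, and envy-freeness gives $s'_v\ge s_{v+1}$.

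Thus $s_1\ge s'_1\ge s_2\ge\cdots\ge s'_N\ge s_1$. All these numbers are equal, and they are $0$ by Lemma~\ref{lem:near}.
\end{proof}

\begin{lemma}\label{lem:comp}
If $h_v$ is not exhausted, then $y_v\le\zeta$.
\end{lemma}
\begin{proof}
The second bundle of $W_v$ contains only $h_v$ and $Z$. By efficiency she holds none of her third bundle, so $\beta'_v=1/2$. By~\eqref{eq:hold} and~\eqref{eq:cover}, her holdings of $h_1,\ldots,h_N$ are at least $H^v$. She also holds $1/2$ of $A$.

From these goods $P_v$ can assemble $1/2$ of her first bundle together with $1/2-\zeta$ of her second, since this takes $H^v-\zeta c^v$. Her own share has exactly $1/2$ of the first bundle, so it must have at least $1/2-\zeta$ of the second.
\end{proof}

\emph{Recovering a solution.} Obtain $\hat y$ from $y$ by replacing with $0$ every coordinate that is at most $\zeta$. This lowers each $(Cy)_u$ by at most $2N\zeta=1/R$. By Lemmas~\ref{lem:clear} and~\ref{lem:comp},
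\[
 (C\hat y)_u\ge\eta-\frac2R\ \text{ for all }u,\qquad (C\hat y)_v\le\eta+\frac2R\ \text{ whenever }\hat y_v>0 .
\]
The first inequality gives $2\|\hat y\|_1\ge\eta-2/R\ge\eta/2$. So $p=\hat y/\|\hat y\|_1$ is defined, and for $p_v>0$ we have
\[
 (Cp)_v-\min_u(Cp)_u\le\frac{4/R}{\eta/4}\le\epsilon .
\]
Thus $p$ is an $\epsilon$-solution.

Finally, replace each agent by $\lceil1/\mu\rceil$ copies and multiply the supplies by the same polynomially bounded number. All supplies are now at least $1$ in absolute units, and $Z$ is still abundant. In an envy-free, efficient allocation of the enlarged instance, the copies of an agent have equal shares. These shares form an envy-free allocation of the original instance. It is also efficient, since an improvement could be copied.
\end{proof}

\subsection{Two Polynomial-Time Cases}
Both the second bundle and the growing number of goods are needed in Theorem~\ref{thm:hard}.

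\begin{prop}\label{prop:one}
If an abundant good $Z$ is in first or second place on every list, an envy-free, Pareto efficient allocation can be found in polynomial time.
\end{prop}
\begin{proof}
Agents who rank $Z$ first receive only $Z$. The \emph{load} of any other agent $i$ is her total holding of goods other than $Z$, divided by $r_i$. Give these agents their first bundles, raising all loads at the same rate. Freeze an agent when she has $r_i$ units or when a good in her bundle runs out. After at most $n$ such events all are frozen. Fill the shares with $Z$.

In a Pareto improvement no amount of a first bundle could fall, and so none could rise. The rest of each share is already the second choice. Hence the allocation is efficient.

An agent who has only her first choice envies nobody. Let $i$ be any other agent, frozen by good $j$. Suppose that from $b=(r_i/r_{i'})a_{i'}$ she can assemble at least her own amount of her first bundle. Then $b\ge a_i$ outside $Z$. In particular $i'$ holds $j$, so $i'$ was frozen no later than $i$ and has no greater load. Hence $b=a_i$, and $L_i(b)=l_i$.
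\end{proof}

\begin{prop}\label{prop:fixed}
For every fixed $m$, a closing-time equilibrium can be found in polynomial time.
\end{prop}
\begin{proof}
Try each ordering of the goods, renamed so that $T_1\le\cdots\le T_m$. Then $B(T)$ is defined by the $m$ constraints $z_1+\cdots+z_p\le T_p$.

An agent's demand is built in at most $m$ stages. When constraint $p$ has become tight (initially $p=0$), she takes her favorite bundle containing none of the goods $1,\ldots,p$. She continues until a constraint $p'>p$ involving that bundle is tight. There are at most $2^m$ possible sequences of tight constraints. For each sequence her demand is linear in $T$, and the sequence is valid when at most $m^2$ weak linear inequalities hold.

These $O(n)$ hyperplanes cut the region of possible $T$ into $O(n^m)$ closed cells, which can be listed in polynomial time, and $D$ is linear on each cell. For each cell and each choice of the set of goods that close at time $1$, the equilibrium conditions form a linear program. By Theorem~\ref{thm:exist}, one of these programs is feasible.
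\end{proof}

\section{Discussion}

The bundles in our reduction contain almost all the goods, and the cycle of monitors relies on this. The main question we leave open is the complexity of the problem when every bundle contains at most a fixed number of goods. Bundles of one good are handled by SG, and we do not know the answer for bundles of two.

The reduction also depends on exact ties in the first choice, so it says nothing about allocations in which an agent is allowed to envy by a small factor. A second question concerns the equilibrium itself. When it is not unique, it would be useful to have a selection under which the closing times respond little to any one agent in a large market. This would be a step toward an approximate incentive guarantee, which Proposition~\ref{prop:sp} does not exclude.

\end{document}
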